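\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sat}{sat}

\title{Sampled-data Control under Higher-order Markov Delays:\\
An Unconditional Exponential Lower Bound\\ for Testing Stabilizability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the time needed to test stochastic stabilizability of a sampled-data system whose time-stamped delays form a Markov chain of order $p$. The plant is controllable and has one input, the sampling period is nonpathological, and the delays are shorter than one period. Let $\rho_*$ be the best growth rate that feedback can guarantee against all delay sequences in a given interval. If $\rho_*<1$, the system is stabilizable under every delay model. If $\rho_*>1$, we construct a fixed, finitely-valued delay rule for which every deterministic test needs $2^{\Omega(p)}$ steps for infinitely many $p$. No unproved complexity hypothesis is used, and the Riccati iteration decides the same instances in $2^{O(p)}$ steps. For a plant with a sufficiently unstable double pole, the lower bound also holds for a saturated linear autoregression with two lags and finitely-valued noise.
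\end{abstract}

\section{Introduction}
Measurements sent over a shared network arrive after random delays, and successive delays are correlated because congestion persists \cite{Hespanha2007}. Time stamps allow the controller to adapt its gain to the delays it has observed. Linear quadratic (LQ) controllers of this type were obtained for independent delays in \cite{Nilsson1998} and for Markov delays in \cite{Kordonis2014}.

Wakaiki, Ogura, and Hespanha \cite{Wakaiki2018} let the next delay depend on the last $p$ delays. They reduced the sampled-data LQ problem to the Markov jump problem of \cite{Costa2015}, whose solution requires stochastic stabilizability. To test this property, they placed a grid on the set of delay histories and derived linear matrix inequalities (LMIs). The number of LMIs is exponential in $p$, and they pointed to this curse of dimensionality as a limit on the use of accurate delay models. The standard test for finitely many delay values \cite{Costa2005} has the same defect. This raises the question of whether the exponential cost belongs to these methods or to the problem.

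Related work points in both directions. Monte Carlo methods avoid the curse of dimensionality for discounted Bellman equations with finitely many actions \cite{Beck2023}, and short-memory controllers are nearly optimal when the dependence in the noise fades quickly \cite{Leon2026}. On the other hand, many control problems are NP-hard or undecidable \cite{Blondel2000}, a recent example of NP-hardness being static output feedback \cite{Ahmadi2026,Lofberg2026}. The closest results to ours are the oracle lower bound for dynamic programming in \cite{Chow1989} and the exponential-time completeness of queueing network control \cite{Papadimitriou1999} and of probabilistic planning \cite{Littman1997}. In the last two problems, discrete actions steer the exponentially large state. Here the controller has no influence on the delay history. It acts linearly on a state of fixed dimension and faces a convex problem.

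In this paper, we show that the exponential cost belongs to the problem. We consider controllable single-input plants with a nonpathological sampling period and delays shorter than one period. We classify them by the worst-case growth rate $\rho_*$ defined in Section~3. If $\rho_*<1$, there is nothing to test. For \emph{every} such plant with $\rho_*>1$, stabilizability depends on the order as intricately as any exponential-time computation: given a set $X$ of integers $\ell$ decidable in time $2^{O(\ell)}$, there are a fixed delay rule and an integer $L$ such that the system with order $p=L\ell$, $\ell\ge2$, is stabilizable exactly when $\ell\in X$ (Theorem~\ref{thm:main}).

This has two consequences. First, for a suitable rule, no deterministic test runs in subexponential time, and every subexponential sufficient condition misses infinitely many systems that can be stabilized at a fixed decay rate. Second, for rational plant data, it is undecidable whether a given rule is stabilizable at all orders $L\ell$. We are not aware of an earlier unconditional exponential lower bound for mean-square stabilization by mode-dependent state feedback. The delay rules take finitely many values and are built for the purpose, so our results do not exclude fast tests for special classes of delay models.

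The key step is to give the controller an indirect influence on the delays. If the plant has $r$ unstable poles, the controller can prepare for any $r-1$ values of a coming delay, in such a way that it can remove the unstable modes if one of them occurs. Only the other outcomes then matter for stability. Stabilization thus becomes a game against the network, and games with linear memory simulate exponential time by the argument of Chandra, Kozen, and Stockmeyer \cite{Chandra1981}. We borrow the idea of fixing a local rule and varying only a size parameter from \cite{Gottesman2013}. The growth between moves comes from a norm construction in the spirit of \cite{Barabanov1988}. That unpredictable parameters can defeat all controllers is the uncertainty threshold principle of \cite{Athans1977}.

Section~2 states the problem, and Section~3 introduces the discrete-time system and the rate $\rho_*$. Section~4 constructs two kinds of delay patterns, from which Section~5 obtains the main results. Section~6 treats a second-order example and autoregressive delays.

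\subsubsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $E$ for expectation, and $\conv$ for the convex hull. The letter $\lambda$ always denotes a row vector. Running time refers to deterministic Turing machines. We call $X\subset\mathbb N$ an \emph{exponential-time set} if membership of $\ell$ in $X$ can be decided in $2^{O(\ell)}$ steps. Constants denoted by $C$ may change from line to line and never depend on $p$.

\section{Problem Statement}
We use the control architecture of \cite{Wakaiki2018}. The plant is
\begin{equation}\label{eq:plant}
\dot x(t)=A_cx(t)+B_cu(t),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R .
\end{equation}
The sample $x(kh)$ reaches the controller at time $kh+\tau_k$, where
\[
\tau_k\in\mathcal I:=[\tau_{\min},\tau_{\max}],\qquad 0\le\tau_{\min}<\tau_{\max}<h .
\]
At that time the controller learns $\tau_k$ and applies an input $u_k$, which is held until the next arrival. We set
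\[
\xi_k:=\begin{bmatrix}x(kh)\\ u_{k-1}\end{bmatrix},\qquad
\phi_k:=(\tau_k,\dots,\tau_{k-p+1}),
\]
and assume that $\{\phi_k\}$ is a time-homogeneous Markov chain. A \emph{causal controller} chooses $u_k$ as a Borel function of $\xi_0,\phi_0,\dots,\phi_k$.

\begin{assumption}\label{as:plant}
The pair $(A_c,B_c)$ is controllable, and no two eigenvalues of $A_c$ differ by a nonzero integer multiple of $2\pi i/h$.
\end{assumption}

This is the usual condition for sampling to preserve controllability \cite{Kalman1963}. It is in force throughout the paper.

\begin{definition}
The system is stochastically stabilizable if there are a bounded Borel gain $F$ and a constant $M$ such that $u_k=F(\phi_k)\xi_k$ yields $\sum_{k\ge0}E\|\xi_k\|^2\le M\|\xi_0\|^2$ for all $\xi_0$ and $\phi_0$.
\end{definition}

When the delays lie in a finite set $\mathcal D$, this is the notion used in \cite{Wakaiki2018}, with the counting measure on $\mathcal D^p$ as the reference measure.

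A general chain of order $p$ takes exponential space to write down, which would make a lower bound uninformative. We therefore use chains whose description, apart from the number $p$, is fixed.

\begin{definition}
A delay rule consists of a finite set $\mathcal D\subset\mathcal I$ of rational numbers, an integer $q\ge1$, and a table $g$ of rational conditional probabilities. For each $p>q$, it defines a chain on $\mathcal D^p$ by
\[
\Pr(\tau_{k+1}=\tau\mid\phi_k)=g(\tau\mid\tau_k,\dots,\tau_{k-q+1};\,\tau_{k-p+1}).
\]
\end{definition}

\begin{problem}\label{prob:main}
Fix the plant, the sampling period, and a delay rule. Given $p$, decide whether the system is stochastically stabilizable.
\end{problem}

\begin{remark}
As in \cite{Wakaiki2018}, the hold is updated when a sample arrives. Buffering every sample until $kh+\tau_{\max}$ gives a different architecture, with a constant delay, to which the problem does not apply.
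\end{remark}

\section{Reduction to a Discrete-time System}
Define
\[
A:=\begin{bmatrix}A_c&B_c\\0&0\end{bmatrix},\quad
b:=\begin{bmatrix}0\\1\end{bmatrix},\quad
\Phi:=e^{Ah},\quad d(\tau):=e^{-A\tau}b,\quad v_k:=u_k-u_{k-1}.
\]
The vector $(x,u)$ flows with the matrix $A$ and jumps by $bv_k$ at time $kh+\tau_k$. Hence
\begin{equation}\label{eq:sys}
\xi_{k+1}=\Phi\big(\xi_k+d(\tau_k)v_k\big).
\end{equation}

\begin{lemma}\label{lem:ctrb}
Every $\Phi$-invariant subspace, of columns or of rows, is $A$-invariant. The pair $(\Phi,d(\tau))$ is controllable for each $\tau$, and the vectors $d(\tau)$, $\tau\in\mathcal I$, span $\mathbb R^{n+1}$.
\end{lemma}
\begin{proof}
A nonzero multiple of $2\pi i/h$ cannot be an eigenvalue of $A_c$, because its conjugate would be one as well. Thus $s\mapsto e^{sh}$ is injective on the spectrum of $A$, and $A$ is a polynomial in $\Phi$. This gives the first claim. The second follows because $(A,b)$, and hence $(A,d(\tau))$, is controllable. Finally, if $\lambda d(\tau)=0$ on $\mathcal I$, then analyticity gives $\lambda A^jb=0$ for all $j$, so $\lambda=0$.
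\end{proof}

In particular, if the delay is known to stay constant for $n+1$ steps, the controller can steer $\xi$ to zero in those steps.

Let $S_0:=0$ and $S_{k+1}:=\mathcal R(S_k)$, where the Riccati operator is defined by
\[
\xi^\top\mathcal R(S)(\phi)\xi:=\min_v\Big\{\|\xi\|^2+v^2+\xi_+^\top E[S(\phi_1)\mid\phi_0=\phi]\,\xi_+\Big\}.
\]
Here $\xi_+:=\Phi(\xi+d(\tau)v)$ and $\tau$ is the first entry of $\phi$. By dynamic programming, $\xi_0^\top S_k(\phi_0)\xi_0$ is the minimum of $\sum_{j<k}E(\|\xi_j\|^2+v_j^2)$ over causal controllers. The following standard fact lets us use such controllers freely.

\begin{lemma}\label{lem:riccati}
If a causal controller achieves $\sum_kE\|\xi_k\|^2\le M\|\xi_0\|^2$ for all $\xi_0,\phi_0$, then $S_k\le5MI$ for all $k$, and the system is stochastically stabilizable.
\end{lemma}
\begin{proof}
The bound follows from $v_k^2\le2\|\xi_k\|^2+2\|\xi_{k+1}\|^2$. The sequence $S_k$ is nondecreasing, so it converges to some $S\le5MI$ with $S=\mathcal R(S)$. The minimizing $v$ in $\mathcal R(S)$ is linear in $\xi$ with a bounded gain. Under this gain, $E[\xi_k^\top S(\phi_k)\xi_k]$ decreases by at least $E\|\xi_k\|^2$ at step $k$.
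\end{proof}

We next consider adversarial delays. Define
\[
J_0(\xi):=\|\xi\|,\qquad
J_{k+1}(\xi):=\sup_{\tau\in\mathcal I}\min_vJ_k\big(\Phi(\xi+d(\tau)v)\big).
\]
Each $J_k$ is a norm, because no nonzero vector is parallel to all $d(\tau)$. The numbers $R_k:=\max_{\|\xi\|=1}J_k(\xi)$ satisfy $R_{j+k}\le R_jR_k$. We define the \emph{worst-case growth rate} by
\[
\rho_*:=\lim_{k\to\infty}R_k^{1/k}.
\]
It depends only on the plant, $h$, and $\mathcal I$.

\begin{proposition}\label{prop:easy}
For every $\rho>\rho_*$, a causal controller achieves $\|\xi_k\|\le C\rho^k\|\xi_0\|$ for all delay sequences in $\mathcal I$. In particular, if $\rho_*<1$, the system is stochastically stabilizable under every Markov delay model of every order.
\end{proposition}
\begin{proof}
Choose $K$ with $R_K\le\rho^K$. For $0\le j<K$, let $v_j$ be the smallest minimizer of $J_{K-j-1}(\xi_{j+1})$. Then $J_{K-j}(\xi_j)$ is nonincreasing in $j$. Hence $\|\xi_K\|\le\rho^K\|\xi_0\|$, and $\|\xi_j\|\le C\|\xi_0\|$ for $j\le K$. Repeat this every $K$ steps. The last claim follows from Lemma~\ref{lem:riccati}.
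\end{proof}

Thus $\rho_*>1$ holds as soon as a single delay process in $\mathcal I$, of any kind, forces exponential growth in mean square.

\section{Delay Patterns Acting on the Unstable Modes}
Let $\mathcal U$ be the real left invariant subspace of $A$ for the eigenvalues with positive real part, and let $r:=\dim\mathcal U$. Let the rows of $P$ be an orthonormal basis of $\mathcal U$, and define $A_u$ by $PA=A_uP$. The unstable part $y_k:=P\xi_k$ of the state satisfies
\[
y_{k+1}=\Phi_u\big(y_k+d_u(\tau_k)v_k\big),\qquad
\Phi_u:=e^{A_uh},\quad d_u(\tau):=e^{-A_u\tau}Pb .
\]
By Lemma~\ref{lem:ctrb}, $(\Phi_u,d_u(\tau))$ is controllable. The subspace $\ker P$ is $\Phi$-invariant, and the powers of $\Phi$ grow at most polynomially on it.

\subsection{Amplifiers}
We first construct a random word of delays that enlarges every $y$ under every controller. A \emph{splitting} of $\lambda$ is a finite decomposition
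\[
\lambda=\sum_i\lambda_i,\qquad \lambda_id(t_i)=0,\quad t_i\in\mathcal I .
\]
If $\xi_+^{i}$ denotes the successor of $\xi$ under the delay $t_i$ and an arbitrary input, then \eqref{eq:sys} gives
\begin{equation}\label{eq:split}
\lambda\xi=\sum_i(\lambda_i\Phi^{-1})\,\xi_+^{i}.
\end{equation}

\begin{lemma}\label{lem:norm}
Suppose that $\rho_*>1$. Then $r\ge2$, and there are a norm $V$ on $\mathcal U$, a number $\gamma<1$, and a finite set $\mathcal A\subset\mathcal I$ of rationals such that every $\lambda\in\mathcal U$ has a splitting with $\lambda_i\in\mathcal U$, $t_i\in\mathcal A$, and
\begin{equation}\label{eq:contract}
\sum_iV(\lambda_i\Phi^{-1})\le\gamma V(\lambda).
\end{equation}
\end{lemma}
The proof is given in Appendix~A.

\begin{lemma}\label{lem:amp}
Suppose that $\rho_*>1$. There are an integer $K$ and a positive rational probability distribution $\pi$ on $\mathcal A^K$ such that, if $(\tau_0,\dots,\tau_{K-1})$ has law $\pi$, then $E\|y_K\|\ge2\|y_0\|$ for every $\xi_0$ and every causal controller.
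\end{lemma}
\begin{proof}
For $w\in\mathcal A^K$, let $\xi_K^w$ be the state that the controller reaches under the delays $w$. Applying \eqref{eq:split} and \eqref{eq:contract} $K$ times to $\lambda\in\mathcal U$, we obtain
\[
\lambda\xi_0=\sum_w\lambda_w\xi_K^w,\qquad\sum_wV(\lambda_w)\le\gamma^KV(\lambda).
\]
The vectors $\lambda_w\in\mathcal U$ depend neither on $\xi_0$ nor on the controller. Taking for $\lambda$ the rows of $P$, we find numbers $c_w\ge0$, with the same independence, such that
\[
\|y_0\|\le\sum_wc_w\|P\xi_K^w\|,\qquad \bar c:=\sum_wc_w\le C\gamma^K .
\]
Choose $K$ with $\bar c\le1/4$ and a positive rational distribution with $\pi(w)\ge2c_w$.
\end{proof}

We call a word with law $\pi$ an \emph{amplifier}.

\subsection{Rounds}
A \emph{round} consists of $r-1$ consecutive steps with the same delay, which the controller learns at the first of them.

\begin{lemma}\label{lem:round}
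Let $r\ge2$. There are disjoint finite sets of rationals $\mathcal P,\mathcal L\subset\mathcal I$ and a number $\kappa>0$ with the following properties. Here $|\mathcal P|=r$, the size of $\mathcal L$ can be prescribed, and any given finite set can be avoided.
\begin{enumerate}
\item Let $Z$ be $\mathcal P$ or an $r$-element subset of $\mathcal L$. If the delay $\tau$ of a round takes each value in $Z$ with probability at least $1/(2r)$, then every causal controller yields
\[
E\big[\|y_{\rm end}\|\,\mathbf 1_{\{\tau\in Z\}}\big]\ge\kappa\|y_{\rm start}\|.
\]
\item Let $Z\subset\mathcal L$ with $|Z|\le r-1$. Suppose that a round with delay in $\mathcal P$ is followed by a round with delay $\tau'\in\mathcal L$. Then there are causal inputs, linear in $y_{\rm start}$, that give $y=0$ after the second round whenever $\tau'\in Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
The vectors $\Phi_u^{-j}Pb$, $0\le j\le r-1$, form a basis of $\mathbb R^r$. Let $\lambda^\circ\neq0$ annihilate the first $r-1$ of them, and put
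\[
\lambda(\tau):=\lambda^\circ e^{A_u\tau},\qquad\tilde\lambda(\tau):=\lambda(\tau)\Phi_u^{-(r-1)} .
\]
A round with delay $\tau$ ends at $\Phi_u^{r-1}\big(y_{\rm start}+\sum_{j=0}^{r-2}\Phi_u^{-j}d_u(\tau)v_j\big)$. Its reachable states are therefore exactly the solutions of
\begin{equation}\label{eq:round}
\tilde\lambda(\tau)y_{\rm end}=\lambda(\tau)y_{\rm start}.
\end{equation}

Let $y\ne0$, and let $j$ be the largest index that occurs in its expansion in the above basis. Then $\lambda^\circ\Phi_u^{-(r-1-j)}y\ne0$. Hence the analytic function $\tau\mapsto\lambda(\tau)y$ is not identically zero. It follows that a proper subspace contains $\lambda(\tau)$ or $\tilde\lambda(\tau)$ for only finitely many $\tau\in\mathcal I$. We can thus choose the elements of $\mathcal P$ and $\mathcal L$ one at a time so that any $r$ of the vectors
\[
\tilde\lambda(\tau)\quad(\tau\in\mathcal P),\qquad\lambda(\tau')\quad(\tau'\in\mathcal L)
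\]
are linearly independent.

In part 1, the vectors $\lambda(\tau)$, $\tau\in Z$, form a basis. Hence $\|y_{\rm start}\|\le C\sum_{\tau\in Z}|\lambda(\tau)y_{\rm start}|$, and \eqref{eq:round} gives the claim.

In part 2, linear independence allows the controller to end the first round at a state $y$ that satisfies both \eqref{eq:round} and $\lambda(\tau')y=0$ for all $\tau'\in Z$. If $\tau'\in Z$ occurs, then zero is reachable in the second round, again by \eqref{eq:round}.
\end{proof}

\section{Complexity of Stochastic Stabilizability}
\subsection{Two-lag Games}
A \emph{two-lag game} is played by the controller and the network. It consists of a finite set $\mathcal S$ of symbols containing a special symbol $\bot$, a map $\delta:\mathcal S^2\times\{0,1\}\to\mathcal S$, and an assignment of each pair in $\mathcal S^2$ to one of the players.

For a memory $\ell\ge2$, a position is a vector $(s_j,\dots,s_{j-\ell+1})\in\mathcal S^\ell$. If $s_j=\bot$, the controller has won. Otherwise, the owner of $(s_j,s_{j-\ell+1})$ chooses a bit $e$, and the next symbol is
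\[
s_{j+1}=\delta(s_j,s_{j-\ell+1},e).
\]
A \emph{trap} is a nonempty set of positions with $s_j\ne\bot$ such that both moves stay in the set at positions of the controller, and at least one move does so at positions of the network.

\begin{lemma}\label{lem:game}
For every exponential-time set $X$, there is a two-lag game with the following property for all $\ell\ge2$. If $\ell\in X$, the controller can win from every position within $|\mathcal S|^\ell$ moves. If $\ell\notin X$, there is a trap.
\end{lemma}

The proof is given in Appendix~B. It adapts the argument of \cite{Chandra1981}, with an additional device because stabilizability concerns \emph{all} initial histories.

\subsection{Main Theorem}
\begin{theorem}\label{thm:main}
Let the single-input plant \eqref{eq:plant} satisfy Assumption~\ref{as:plant} and $\rho_*>1$, and let $X$ be an exponential-time set. Then there are a delay rule and positive integers $L,c$ such that, for every $\ell\ge2$, the chain of order $p=L\ell$ has exactly one recurrent class and the following statements hold.
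\begin{enumerate}
\item If $\ell\in X$, a causal controller achieves
\begin{equation}\label{eq:yes}
E\|\xi_k\|^2\le2^{2^{cp}}\,2^{-k/(2L)}\|\xi_0\|^2\qquad\forall\xi_0,\ \phi_0,\ k .
\end{equation}
\item If $\ell\notin X$, there are a recurrent history $\phi_0$ and a unit vector $\xi_0$ for which every causal controller yields
\begin{equation}\label{eq:no}
E\|\xi_{1+jL}\|\ge2^{j-c}\qquad\forall j\ge0 .
\end{equation}
\end{enumerate}
In particular, the system is stochastically stabilizable if and only if $\ell\in X$.
\end{theorem}

\begin{proof}
\emph{Delay values.}
Take the game of Lemma~\ref{lem:game} and the set $\mathcal A$ of Lemma~\ref{lem:norm}. Choose a rational $\tau_\flat\in\mathcal I\setminus\mathcal A$. Apply Lemma~\ref{lem:round}, avoiding $\mathcal A\cup\{\tau_\flat\}$, with $|\mathcal L|=2r|\mathcal S|$. We call the elements of $\mathcal L$ \emph{letters} and label them
\[
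[s,e,i],\qquad s\in\mathcal S,\quad e\in\{0,1\},\quad 1\le i\le r .
\]
The letter $[s,e,i]$ has symbol $s$ and bit $e$. For $s,s'\in\mathcal S$, write $s^e:=\delta(s,s',e)$ and define
\begin{equation}\label{eq:options}
\mathcal O(s,s'):=
\begin{cases}
\{[s^0,0,1]\}\cup\{[s^1,1,i]:2\le i\le r\}&\text{if the controller owns }(s,s'),\\
\{[s^e,e,i]:e\in\{0,1\},\ 1\le i\le r\}&\text{otherwise.}
\end{cases}
\end{equation}
Fix $m$ with $2^m\kappa^2\ge4$ and $mK\ge n+1$. Set
\[
L:=mK+2(r-1),\qquad\mathcal D:=\mathcal A\cup\{\tau_\flat\}\cup\mathcal P\cup\mathcal L .
\]

\emph{Blocks.}
The delays are produced in blocks of length $L$. Each block ends with a round whose delay is a letter, and the symbol of that letter is the symbol of the block. Let $s$ be the symbol of the preceding block, and let $s'$ be the symbol of the block $\ell$ places before the new one. The new block is idle with probability one if $s=\bot$, and with probability $1/2$ otherwise.
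\begin{itemize}
\item An \emph{idle} block consists of $L-r+1$ copies of $\tau_\flat$ and a round with a uniformly chosen letter.
\item An \emph{active} block consists of $m$ independent amplifiers, a round with a uniformly chosen element of $\mathcal P$, and a round with a uniformly chosen element of $\mathcal O(s,s')$.
\end{itemize}

We check that this is a delay rule with $q=L+r-2<2L$. The rule looks among the last $q$ delays for the most recent run of $r-1$ equal letters. This run gives $s$, and the later delays give the completed part of the current block. The next delay is drawn from the corresponding conditional law. The symbol $s'$ is needed only when the first delay $\tau_{k+1}$ of the last round is drawn. It is then read from $\tau_{k+1-p}$, and taken to be $\bot$ if that delay is not a letter. If no run is found, or if the later delays are not the beginning of a block of one of the two forms, the rule outputs one fixed letter.

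This exceptional case occurs at most $r-1$ times in a row, and never after a block has been started. Hence, from every history in $\mathcal D^p$, regular blocks begin within $L+r$ steps. After $\ell$ further blocks, the symbols of the last $\ell$ blocks form a position of the game, and each active block makes one move.

Every history consisting of $\ell$ idle blocks can be reached from every history. Thus there is exactly one recurrent class, and every position of the game is represented by a recurrent history.

\emph{The case $\ell\notin X$.}
Let $\phi_0$ consist of $\ell$ idle blocks that represent a position in the trap. Since $r\ge2$, there is a unit vector $\lambda\in\mathcal U$ with $\lambda d(\tau_0)=0$. Take $\xi_0=\lambda^\top$. Then $\lambda\Phi^{-1}\xi_1=1$, so $\|y_1\|\ge1/\|\Phi^{-1}\|$ for every input.

Let $\Omega_j$ be the event that the first $j$ blocks are active and keep the position in the trap. Condition on these blocks and suppose that $\Omega_j$ holds. The next block is active with probability $1/2$. By \eqref{eq:options} and the definition of a trap, at least $r$ of its possible letters keep the position in the trap. Each has conditional probability at least $1/(2r)$. Applying Lemma~\ref{lem:amp} $m$ times and part 1 of Lemma~\ref{lem:round} twice, we obtain
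\[
E\big[\|y_{1+(j+1)L}\|\mathbf 1_{\Omega_{j+1}}\big]
\ge\tfrac12\,2^m\kappa^2\,E\big[\|y_{1+jL}\|\mathbf 1_{\Omega_j}\big]
\ge2E\big[\|y_{1+jL}\|\mathbf 1_{\Omega_j}\big].
\]
This proves \eqref{eq:no}.

\emph{The case $\ell\in X$.}
The controller sets $v_k=0$ until $\ell$ regular blocks have been completed. Afterwards it sets $v_k=0$ except in two situations.
\begin{itemize}
\item When an idle block begins, the delay is known to equal $\tau_\flat$ for at least $n+1$ steps. The controller steers $\xi$ to zero, where it then remains.
\item In an active block at one of its own positions, the controller computes the bit prescribed by its winning strategy. Let $Z$ be the set of letters in $\mathcal O(s,s')$ with the other bit. Since $|Z|\le r-1$, it can use the inputs in part 2 of Lemma~\ref{lem:round}.
\end{itemize}
Each active block either follows the winning strategy or ends with $y=0$. A win is followed by an idle block. Hence $y=0$ holds surely from a deterministic time $k_0=2^{O(p)}$ on, except during the $n+1$ steps in which $\xi$ is steered to zero. All gains belong to a finite set independent of $p$, so $\|\xi_k\|\le C^{k+1}\|\xi_0\|$ for all $k$.

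Once $y=0$ at the end of a block, the inputs in later active blocks vanish, and $\xi_k$ grows at most polynomially until the next idle block. Each block is idle with conditional probability at least $1/2$. Therefore, for $k\ge k_0$,
\[
E\|\xi_k\|^2\le C^{k_0}(1+k)^{2n}\,2^{-(k-k_0)/L}\|\xi_0\|^2 .
\]
This gives \eqref{eq:yes} for a large enough $c$. The final assertion follows from \eqref{eq:yes}, \eqref{eq:no}, and Lemma~\ref{lem:riccati}.
\end{proof}

\subsection{Lower and Upper Bounds}
We call a Turing machine a \emph{sound test} for Problem~\ref{prob:main} if it accepts $p$ only when the system is stochastically stabilizable. This covers exact tests as well as sufficient conditions.

\begin{corollary}\label{cor:lower}
For every single-input plant with Assumption~\ref{as:plant} and $\rho_*>1$, there are a delay rule and an integer $L$ with the following property. For every sound test, there are infinitely many $p$ such that \eqref{eq:yes} is achievable but the test does not accept $p$ within $2^{p/L}$ steps.
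\end{corollary}
\begin{proof}
We diagonalize as in \cite{Hartmanis1965}. Fix a standard enumeration $(T_\nu,L_\nu)$ of all pairs of a Turing machine and a positive integer. Let $\nu(\ell)$ be the exponent of $2$ in $\ell$. Put $\ell\in X$ if and only if $T_{\nu(\ell)}$ does not accept the input $L_{\nu(\ell)}\ell$ within $2^\ell$ steps. By simulation, $X$ is an exponential-time set. Take the rule and the integer $L$ of Theorem~\ref{thm:main}.

Let $T$ be a sound test. Infinitely many $\ell\ge2$ satisfy $(T_{\nu(\ell)},L_{\nu(\ell)})=(T,L)$. If $T$ accepted such an input $L\ell$ within $2^\ell$ steps, then $\ell\notin X$, contrary to soundness. Hence it does not, and $\ell\in X$.
\end{proof}

The lower bound is sharp up to the constant in the exponent.

\begin{proposition}\label{prop:upper}
Let $A_c$, $B_c$, and $h$ be rational, and fix a delay rule and integers $L,c$. The Riccati iteration distinguishes the alternatives \eqref{eq:yes} and \eqref{eq:no} in $2^{O(p)}$ steps.
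\end{proposition}
\begin{proof}
In the first case, Lemma~\ref{lem:riccati} gives $S_k\le MI$ for all $k$, with an explicit $M$ such that $\log M=2^{O(p)}$. In the second case, $\max_\phi\|S_{jL+2}(\phi)\|\ge4^{j-c}$, which exceeds $16M$ at an explicit index $N=jL+2=2^{O(p)}$. It therefore suffices to compute $S_N$ within a factor of two.

The operator $\mathcal R$ is monotone and satisfies $\mathcal R(S)\ge I$. Moreover, $\mathcal R(tS)\le t\mathcal R(S)$ for $t\ge1$, and the reverse inequality holds for $0<t\le1$. If each iteration is performed with an error of norm at most $\eta=1/(2N)$, the result thus lies between $(1-\eta)^NS_N$ and $(1+\eta)^NS_N$. We have $\|S_k\|\le C^k$, and the only division in $\mathcal R$ is by a scalar not less than one. Hence $O(N)$ bits of precision suffice for the iterates and the matrix exponentials. There are $|\mathcal D|^p$ histories and $N$ iterations.
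\end{proof}

\begin{corollary}\label{cor:undec}
Fix a single-input plant and a sampling period with rational data, satisfying Assumption~\ref{as:plant} and $\rho_*>1$. Given a delay rule and $L$, it is undecidable whether the system is stochastically stabilizable for all orders $p=L\ell$, $\ell\ge2$.
\end{corollary}
\begin{proof}
Given a Turing machine, let $X$ be the set of $\ell$ such that it does not halt on the empty input within $\ell$ steps. The game of Appendix~B is computable from the machine. The amplifier is a fixed finite object. The sets $\mathcal P,\mathcal L$ and a valid rational $\kappa$ can be found by a search over rational delays, since it suffices to verify that finitely many computable determinants are nonzero. Hence the rule and the integer $L$ of Theorem~\ref{thm:main} are computable. The system is stabilizable for all $\ell\ge2$ exactly when the machine never halts.
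\end{proof}

\section{Example}
Consider the plant
\begin{equation}\label{eq:double}
\ddot z-2\mu\dot z+\mu^2z=u,\qquad\mu>0,
\end{equation}
with state $x=(z,\dot z)$. It satisfies Assumption~\ref{as:plant} for every $h$, and $r=2$. For $\tau\in\mathbb R$, define $\lambda_\tau\in\mathcal U$ by
\[
\lambda_\tau d(t)=(t-\tau)e^{-\mu(t-\tau)}\qquad\forall t\in\mathbb R .
\]
Then $\lambda_\tau d(\tau)=0$ and $\lambda_\tau\Phi^{-1}=\lambda_{\tau-h}$. Let $\tau'\ne\tau''$ be two possible values of $\tau_{k+1}$, and let $T':=h+\tau'-\tau_k$ and $T'':=h+\tau''-\tau_k$. Expanding $\lambda_{\tau_k-h}$ in the basis $\lambda_{\tau'},\lambda_{\tau''}$, we find that, for every input,
\begin{equation}\label{eq:beta}
\lambda_{\tau_k}\xi_k=\frac{T''e^{-\mu T'}}{T''-T'}\,\lambda_{\tau'}\xi_{k+1}
+\frac{T'e^{-\mu T''}}{T'-T''}\,\lambda_{\tau''}\xi_{k+1}.
\end{equation}

For instance, let $h=1$ and $\mathcal I=[0,1/2]$, and use only the two endpoints. The absolute values of the coefficients in \eqref{eq:beta} form the matrix
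\[
\begin{bmatrix}3e^{-\mu}&2e^{-3\mu/2}\\2e^{-\mu/2}&e^{-\mu}\end{bmatrix},
\]
with Perron eigenvalue $\beta=(2+\sqrt5)e^{-\mu}$ and a positive eigenvector $(\omega_0,\omega_{1/2})$. Put $\psi(\xi):=\max_{\tau\in\{0,1/2\}}|\lambda_\tau\xi|/\omega_\tau$. By \eqref{eq:beta} and induction, $J_k\ge C^{-1}\beta^{-k}\psi$, so $\rho_*\ge1/\beta$. Theorem~\ref{thm:main} therefore applies for all $\mu>\log(2+\sqrt5)\approx1.444$.

When $\mu$ is large, no amplifier is needed, and the delays can be generated by a linear autoregression. Let $\sat$ denote the nearest-point map onto $\mathcal I$.

\begin{theorem}\label{thm:ar}
Fix $h$, $\mathcal I$, and an exponential-time set $X$. There are a uniform grid $\mathcal D$ of $\mathcal I$, integers $a_1,a_2$, a finite set $\mathcal N\subset\mathbb R$, and $\mu_0>0$ with the following property. Let $w_k$ be independent and uniform on $\mathcal N$. Then
\begin{equation}\label{eq:ar}
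\tau_{k+1}=\sat(a_1\tau_k+a_2\tau_{k-p+1}+w_k)
\end{equation}
defines a chain on $\mathcal D^p$. For all $\mu\ge\mu_0$ and $p\ge2$, the plant \eqref{eq:double} is stochastically stabilizable under this chain if and only if $p\in X$.
\end{theorem}
\begin{proof}
Take the game of Lemma~\ref{lem:game} with $\ell=p$. Let $Q:=4|\mathcal S|+1$ and $\Delta:=(\tau_{\max}-\tau_{\min})/Q$. We represent the delay $\tau_{\min}+j\Delta$ by its level $j\in\{0,\dots,Q\}$. Label the interior levels by the letters $[s,e,i]$ with $r=2$. For interior levels $j,j'$ with symbols $s,s'$, let $\mathcal O(j,j')$ be given by \eqref{eq:options} if $s\ne\bot$, and let it be empty if $s=\bot$. Define
\[
a_1:=Q(Q+1),\quad a_2:=Q,\quad
\mathcal N_0:=\{o-a_1j-a_2j':\ 0<j,j'<Q,\ o\in\mathcal O(j,j')\},
\]
and $\mathcal N:=\Delta\mathcal N_0+(1-a_1-a_2)\tau_{\min}$. In terms of levels, \eqref{eq:ar} adds a uniform element of $\mathcal N_0$ to $a_1j+a_2j'$ and clips the sum to $[0,Q]$.

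For $0\le j,j'\le Q$, the numbers $a_1j+a_2j'$ are distinct multiples of $Q$, ordered lexicographically in $(j,j')$. This has three consequences.
\begin{itemize}
\item From an interior pair $(j,j')$, the interior successors are exactly the elements of $\mathcal O(j,j')$, each with probability $1/|\mathcal N_0|$.
\item If $j$ or $j'$ is an endpoint, so is the successor. If $j$ is an endpoint, the successor equals $j$.
\item Since $|\mathcal N_0|\ge8$, each step leads to an endpoint with probability at least $1/2$.
\end{itemize}

Let $p\notin X$. Each position in the trap has two successor levels that stay in the trap. The coefficients in \eqref{eq:beta} are at most
\[
\bar\beta:=2h\Delta^{-1}e^{-\mu(h-\tau_{\max}+\tau_{\min})}
\]
in absolute value. Hence the expectation of $|\lambda_{\tau_k}\xi_k|$, restricted to paths that stay in the trap, grows by a factor of at least $1/(|\mathcal N_0|\bar\beta)$ per step. This factor exceeds one for large $\mu$, so the system is not stabilizable.

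Let $p\in X$. As soon as the delay is at an endpoint, it stays there, and the controller steers $\xi$ to zero. This happens within $p$ steps if the initial history contains an endpoint. Otherwise the history is a position of the game. At each of its own positions, the controller has one unwanted successor $\tau'$. It chooses $v_k$ so that $\lambda_{\tau'}\xi_{k+1}=0$, which is possible because $\lambda_{\tau'}\Phi d(\tau_k)=\lambda_{\tau'+h}d(\tau_k)\ne0$. If $\tau'$ occurs, then $y_{k+1}$ is parallel to $d_u(\tau')$, and the controller removes it. In all other steps it uses $v_k=0$. The estimate in the last part of the proof of Theorem~\ref{thm:main} now applies with $L=1$, and Lemma~\ref{lem:riccati} completes the proof.
\end{proof}

The proof of Corollary~\ref{cor:lower}, with $L=1$, gives a fixed model \eqref{eq:ar} for which every exact test needs more than $2^p$ steps for infinitely many $p$. Unlike the chains of Theorem~\ref{thm:main}, this chain is eventually absorbed at an endpoint of $\mathcal I$.

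\section{Concluding Remarks}
For controllable single-input plants with nonpathological sampling, we determined how hard it is to test stochastic stabilizability under higher-order Markov delays, except when $\rho_*=1$. If $\rho_*<1$, the answer is always positive. If $\rho_*>1$, the test requires exponential time in the order, even for a fixed delay rule and even when exponential decay only has to be distinguished from exponential growth. No LMI formulation or other deterministic method can therefore remove the curse of dimensionality for the whole class of delay models in \cite{Wakaiki2018}.

The case $\rho_*=1$ and a corresponding classification of multi-input plants remain open. Our construction also relies on delay values that have positive probability, since the controller cancels the unstable modes exactly. We do not know the complexity for delays with smooth positive densities, such as the truncated normal model in \cite{Wakaiki2018}.

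\appendix
\section{Proof of Lemma \ref{lem:norm}}
First, we obtain \eqref{eq:contract} on a nonzero subspace. For a compact, convex, symmetric set $\mathcal B$ of row vectors, define
\[
\mathcal T(\mathcal B):=\conv\{\lambda:\ \lambda\Phi^{-1}\in\mathcal B,\ \lambda d(\tau)=0\text{ for some }\tau\in\mathcal I\}.
\]
This set is again compact, convex, and symmetric, and $\mathcal T$ is monotone and positively homogeneous. Let $\mathcal B_0$ be the unit ball and $\mathcal B_{k+1}:=\mathcal T(\mathcal B_k)$. The duality between quotient spaces and annihilators gives, by induction, $J_k(\xi)=\max_{\lambda\in\mathcal B_k}\lambda\xi$. Thus $\mathcal B_k$ has radius $R_k$.

Fix $1<\sigma<\rho_*$ and set $\mathcal C_k:=\conv\bigcup_{j\le k}\sigma^{-j}\mathcal B_j$. The radius $m_k$ of $\mathcal C_k$ tends to infinity. For $1\le j\le k$, we have $\sigma^{-j}\mathcal B_j\subset\sigma^{-1}\mathcal T(\mathcal C_k)$, and hence
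\[
\mathcal C_k\subset\mathcal B_0+\sigma^{-1}\mathcal T(\mathcal C_k).
\]
A subsequence of $\mathcal C_k/m_k$ converges in the Hausdorff metric to a compact, convex, symmetric set $\mathcal B$ of radius one. By Carath\'eodory's theorem and the compactness of $\mathcal I$, limits of points of $\mathcal T(\mathcal C_k/m_k)$ along this subsequence belong to $\mathcal T(\mathcal B)$. Therefore $\sigma\mathcal B\subset\mathcal T(\mathcal B)$.

Let $\mathcal W$ be the span of $\mathcal B$, and let $V_0$ be the norm on $\mathcal W$ with unit ball $\mathcal B$. The last inclusion says that each $\lambda\in\mathcal W$ has a splitting with $\lambda_i\Phi^{-1}\in\mathcal W$ and
\begin{equation}\label{eq:W}
\sum_iV_0(\lambda_i\Phi^{-1})\le\sigma^{-1}V_0(\lambda).
\end{equation}
Summing the pieces shows that $\Phi^{-1}$ maps $\mathcal W$ into itself and contracts it. Hence $\mathcal W$ is $\Phi$-invariant, the pieces $\lambda_i$ lie in $\mathcal W$, and $\mathcal W\subset\mathcal U$.

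If $\dim\mathcal W=1$, then by Lemma~\ref{lem:ctrb} a nonzero piece would be a left eigenvector of $A$ that annihilates some $d(\tau)$, and hence $b$. This contradicts controllability. Thus $r\ge\dim\mathcal W\ge2$. Since the vectors $d(\tau)$ span $\mathbb R^{n+1}$, there are $t_1,t_2\in\mathcal I$ such that $d(t_1)$ and $d(t_2)$ are linearly independent as functionals on $\mathcal W$.

Next, we extend the inequality to $\mathcal U$. Choose a norm $|\cdot|$ on $\mathcal U/\mathcal W$ and $\theta<1$ with $|\lambda\Phi^{-1}|\le\theta|\lambda|$. Write $\lambda=\lambda_{\mathcal W}+\lambda'$, where $\lambda_{\mathcal W}\in\mathcal W$ and $\lambda'$ lies in a fixed complement of $\mathcal W$ in $\mathcal U$. There is $\zeta\in\mathcal W$, depending linearly on $\lambda'$, such that
\[
(\lambda'/2+\zeta)d(t_1)=0,\qquad(\lambda'/2-\zeta)d(t_2)=0 .
\]
Split $\lambda'$ into these two pieces, and split $\lambda_{\mathcal W}$ as in \eqref{eq:W}. For the norm $V(\lambda):=V_0(\lambda_{\mathcal W})+H|\lambda|$, we obtain
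\[
\sum_iV(\lambda_i\Phi^{-1})\le\sigma^{-1}V_0(\lambda_{\mathcal W})+(C+H\theta)|\lambda|,
\]
where $C$ does not depend on $H$. For large $H$, this is at most $\gamma_0V(\lambda)$ with $\gamma_0<1$.

Finally, we restrict the delays to a finite set. Let $\mathcal A\subset\mathcal I$ be a finite $\epsilon$-dense set of rationals. Replace each $t_i$ by a nearest point $\hat t_i\in\mathcal A$, and replace $\lambda_i$ by its orthogonal projection $\hat\lambda_i$ onto $\{\lambda\in\mathcal U:\lambda d(\hat t_i)=0\}$. Since $\|Pd(\tau)\|$ is bounded away from zero on $\mathcal I$, we have $\|\hat\lambda_i-\lambda_i\|\le C\epsilon\|\lambda_i\|$. Thus
\[
\sum_iV(\hat\lambda_i\Phi^{-1})\le(\gamma_0+C\epsilon)V(\lambda),\qquad
V\Big(\lambda-\sum_i\hat\lambda_i\Big)\le C\epsilon V(\lambda).
\]
Apply the same procedure to the remainder, repeat, and add up the pieces that belong to the same element of $\mathcal A$. The series converge geometrically and give \eqref{eq:contract} with $\gamma=(\gamma_0+C\epsilon)/(1-C\epsilon)$. This is less than one for small $\epsilon$. \qed

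\section{Proof of Lemma \ref{lem:game}}
The positions from which the controller can force a win are found by backward induction in at most $|\mathcal S|^\ell$ stages. The remaining positions, if there are any, form a trap. It therefore suffices to construct a game that the controller wins from every position exactly when $\ell\in X$.

First, we write the computation as a table. Put $m:=\ell-1$. Choose an integer $B\ge3$ so that, for all $m\ge1$, a one-tape machine decides whether $m+1\in X$ in time and space at most $\Lambda:=B^m$. Consider a machine started at cell $0$ of a blank circular tape with $\Lambda$ cells. It marks cell $0$, computes $m$ by repeatedly dividing the tape length by $B$, runs the decision procedure, and stops at cell $0$ with the answer. This takes fewer than $\Lambda^a$ steps for a fixed integer $a$.

Let $z(t,i)$ be the content of cell $i\in\mathbb Z/\Lambda\mathbb Z$ at time $t$, including the machine state if the head is there. There is a fixed map $f$ on a finite alphabet such that
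\[
z(t+1,i)=f\big(z(t,i-1),z(t,i),z(t,i+1)\big).
\]
The value $z(0,i)$ depends only on whether $i=0$. Moreover, $z(\Lambda^a-1,0)$ equals a fixed value $z_{\rm yes}$ if and only if $\ell\in X$.

Second, we use the verification game of \cite{Chandra1981}, with restarts. A \emph{claim} is a triple $(t,i,z)$ with $0\le t<\Lambda^a$, and it is true if $z(t,i)=z$. The \emph{root} is the claim $(\Lambda^a-1,0,z_{\rm yes})$. One stage of the game proceeds as follows.
\begin{itemize}
\item If $t=0$, the controller wins when the claim is true. Otherwise, play returns to the root.
\item If $t>0$, the controller names $(z_{-1},z_0,z_1)$. If $f(z_{-1},z_0,z_1)\ne z$, play returns to the root. Otherwise, the network chooses $j\in\{-1,0,1\}$, and the claim becomes $(t-1,i+j,z_j)$.
\end{itemize}
The controller wins from a true claim by naming the true values. From any claim, play reaches a win or the root, because $t$ decreases. Thus the controller wins from every claim if $\ell\in X$. If $\ell\notin X$, the root is false. A triple consistent with a false claim has a false entry, so the network can keep the claim false forever.

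Third, we carry out the stages with a finite automaton. It sweeps cyclically over a marker $\#$ and $m$ data cells, rewriting each data cell that it passes. The cells hold the digits of $t$ in base $B^a$ and of $i$ in base $B$, least significant first. The finite control holds $z$, a phase counter, and auxiliary bits. A stage takes a fixed number of sweeps:
\begin{itemize}
\item One sweep tests whether $t=0$ and whether $i=0$.
\item In each of a fixed number of sweeps, one player supplies a bit at the first data cell. These bits encode the triple and then $j$, with unused codes given default meanings.
\item The last sweep subtracts one from $t$ and adds $j$ to $i$, or writes the root.
\end{itemize}
The phase advances cyclically at each marker, and the auxiliary bits are reset when a stage begins. Every content of the data cells represents some pair $(t,i)$. Hence, from any control state and any content, the automaton either declares a win for the controller or reaches the beginning of a stage at some claim.

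Finally, we form the two-lag game. Its positions may contain any number of markers, so we add colours that expose a wrong number. Apart from $\bot$, a symbol records the control state, the content just written (a digit pair or $\#$), a current colour $\chi\in\mathbb Z/3\mathbb Z$, and a previous colour $\chi'\ne\chi$. A move takes the control state and the colours from $s_j$, and reads the content of $s_{j-\ell+1}$.
\begin{itemize}
\item If it reads $\#$, the controller moves. The marker is written again, the automaton advances its phase, and $(\chi,\chi')$ becomes $(\chi+1+e,\chi)$.
\item If it reads data, the automaton processes the cell and the colours are unchanged. The move belongs to the player who must supply a bit. If no bit is required, the move belongs to the network and $e$ is ignored.
\end{itemize}
The result is replaced by $\bot$ in three cases: if $s_j$ or $s_{j-\ell+1}$ is $\bot$, if the automaton declares a win, or if the current colour of $s_{j-\ell+1}$ differs from the previous colour of the new symbol.

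A position that contains $\bot$ is won within $\ell$ moves. In other positions, the number $\nu$ of markers stays constant until $\bot$ appears. We distinguish three cases.

If $\nu=0$, the colours never change. After $\ell$ moves, the symbol being read has current colour $\chi\ne\chi'$, and the controller wins.

If $\nu\ge2$, let $\chi_1,\chi_2,\dots$ be the colours chosen at successive markers. The check at marker number $\nu+1$ requires $\chi_1=\chi_\nu$. The controller has two choices for $\chi_\nu$, so it can violate this requirement and win.

If $\nu=1$, the game follows the automaton unless a colour check fails, which is also a win for the controller. Hence the controller wins from every position when $\ell\in X$. When $\ell\notin X$, take the position in which a stage is about to begin at the root, the oldest symbol holds the marker, and all symbols have the same current colour. From there, every symbol that is read was written in the preceding sweep, so no colour check fails. The network keeps the claim false, and the controller never wins. \qed

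\end{document}
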